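# Learning to Diffuse Near-Optimally: A Parameterized Approximation Scheme for Heat Sources with Arbitrary Temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract**—The learning to diffuse (LTD) framework designs the boundary condition of a diffusion by choosing at most $k$ heat sources that maximize the total stable temperature. When the sources have different temperatures, this objective is neither monotone nor submodular, and the best known approximation ratio is $1/2-\varepsilon$. We achieve ratio $1-\varepsilon$ in expected time $2^{(k/\varepsilon)^{O(k)}}$ times a fixed polynomial in the input size. The result holds for every finite dissipative diffusion, directed or undirected, with arbitrary conductances and source temperatures. It allows nonnegative source penalties, with the error measured against the unpenalized objective. It also gives a parameterized approximation scheme for cardinality-constrained assortment optimization under Markov chain choice. For symmetric diffusions with uniform dissipation, equal temperatures, and no fidelity or penalty, we further compute $O(k/\varepsilon^5)$ candidates that contain a $(1-\varepsilon)$-optimal source set. The resulting time $\varepsilon^{-O(k)}$ times a polynomial has the optimal order of exponent under the Exponential Time Hypothesis.

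**Index Terms**—Visual diffusion, boundary learning, Markov chains, parameterized approximation, assortment optimization

## 1 Introduction

The solution of a diffusion equation depends on where its boundary values are prescribed. Liu et al. [1] proposed to learn this location from data. Their LTD framework selects a few image elements as heat sources and uses the stable temperature for saliency detection and tracking. Sources and temperature determine each other, and [1] identifies this coupling as the central difficulty. The number $k$ of sources is small, while the number $n$ of image elements can be large. Exhaustive search takes $n^{\Theta(k)}$ time, so LTD selects greedily. Can an almost optimal boundary be found without putting $k$ in the exponent of $n$?

Three obstacles stand in the way. First, submodularity would not suffice. Even for coverage functions, no algorithm with running time $h(k)n^{O(1)}$ beats $1-1/e$ by a constant, assuming Gap-ETH [2], [3]. Second, the sources in LTD have different temperatures, and then submodularity fails because a cool source can shield a region from a hot one. Third, LTD subtracts a penalty for each source, and [1] gives no guarantee for the penalized objective.

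We overcome these obstacles with the potential theory of the diffusion. The paper makes three contributions.

1) We give a parameterized approximation scheme for source selection in every finite dissipative diffusion (Theorem 1). It covers the generative loss, fidelity term and adaptive penalty of LTD, and assortment optimization under Markov chain choice. It is randomized but always correct, and its dependence on $k$ is doubly exponential. We do not treat the information-gain regularizer of [1].

2) We prove a general theorem about transient Markov chains (Theorem 2). Finding $k$ states from given lists, subject to upper bounds on their pairwise hitting probabilities, is fixed-parameter tractable once an additive slack is allowed. The parameters are $k$ and the slack. No assumption is made on degrees, geometry, reversibility or mixing.

3) In the symmetric, uniformly dissipative, equal-temperature case without fidelity or penalty, we construct a candidate set of size $O(k/\varepsilon^5)$ (Theorem 3). We also prove a matching conditional lower bound on the running time (Theorem 4).

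## 2 A Brief Review of Source Selection

Kim et al. [4] used the submodularity of equal-temperature diffusion for cosegmentation. The greedy ratio $1-1/e$ [5] is still the guarantee used in recent work on this objective [6].

With unequal temperatures, the problem is an instance of assortment optimization under the Markov chain choice model of Blanchet et al. [7]. Its unconstrained version is solved by optimal stopping or linear programming [7], [8]. Under a cardinality constraint, Désir et al. [9] proved APX-hardness and gave a $(1/2-\varepsilon)$-approximation. Udwani [10] extended that ratio to budget constraints. We know of no better published ratio for general chains in time $h(k,\varepsilon)n^{O(1)}$.

Parameterized approximation schemes are known for coverage in bounded VC-dimension [11], [12] and for certain submodular functions [13]. Those results concern monotone submodular objectives and do not apply here.

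Our proofs borrow several ideas. Representative families go back to Monien [14], and the distinction between nearby and scattered choices to Gaifman [15]. Dynamic programming along a sequence of coarsenings is inspired by twin-width [16] and merge-width [17]. Time reversal, capacity and the maximum principle are classical [18]. Theorem 3 is an approximate kernel in the spirit of [19]. The new ingredients are a pruning rule that recombines partial solutions according to the drift of the chain, and an entropy bound that makes an arbitrary elimination order usable.

## 3 Preliminaries

### 3.1 Notations and Definitions

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. Let $P$ be a substochastic matrix with $P^t\to0$. We call the associated chain $X_t$ *transient*. Its missing mass goes to an absorbing environment node $\mathbf g$. We write $\tau_S=\min\{t\ge0:X_t\in S\}$ and

$$G=(I-P)^{-1},\qquad H(p,q)=\Pr\nolimits_p[\tau_q<\infty]=G(p,q)/G(q,q).$$

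For $R\subseteq\mathcal V$, the *exit law* $\omega_p^R$ is the law of the first node of $R\cup\{\mathbf g\}$ visited from $p$. All inputs are rational, and "poly" denotes a polynomial of absolute degree in the input length.

An *$I$-tuple* is a family $A=(A_a)_{a\in I}$ of nodes, possibly with repetitions. For $Q\subseteq\mathcal V$, we write $B\preceq_{e,Q}A$ if

$$H(B_a,B_b)\le H(A_a,A_b)+e\quad\text{and}\quad H(q,B_a)\le H(q,A_a)+e$$

for all $a,b\in I$ and $q\in Q$. These relations compose, with the errors adding.

### 3.2 Problem Statement

Take conductances $\kappa(p,q)\ge0$, dissipations $z_p>0$, a fidelity weight $\lambda\ge0$ and a guidance map $u\ge0$. Put $d_p=z_p+\sum_q\kappa(p,q)$. The stable temperature for a source set $S$ is given by [1, Eq. (10)]:

$$f_S(p)=\frac{\sum_q\kappa(p,q)f_S(q)+\lambda u(p)}{d_p+\lambda}\quad(p\notin S),\qquad f_S(p)=s_p\quad(p\in S).\tag{1}$$

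The generative loss, which is to be maximized, is $L(S)=\sum_pf_S(p)$. The penalty is $W(S)=\sum_{p\in S}w_p$ with $w_p\ge0$.

The monotonicity and submodularity stated in [1, Theorem 1] do not hold for arbitrary $s_p$. On the path $1-2-3$, take unit conductances and dissipations, $\lambda=0$ and $s=(1,0,0)$. Then $L(\{1\})=8/5$, $L(\{1,3\})=4/3$ and $L(\{1,2\})=L(\{1,2,3\})=1$, which violates both properties.

We study a more general objective. Given a transient chain, weights $\nu\ge0$ and real rewards $r_p$, let

$$\Phi(S)=\sum_p\nu_p\,\mathbb E_p\big[r_{X_{\tau_S}};\,\tau_S<\infty\big].\tag{2}$$

For (1), set $P(p,q)=\kappa(p,q)/(d_p+\lambda)$, $\nu=\mathbf1$ and $r_p=s_p-f_\emptyset(p)$. The function $f_S-f_\emptyset$ is $P$-harmonic off $S$ and equals $r$ on $S$. Hence $L(S)=L(\emptyset)+\Phi(S)$.

A set is *feasible* if it has at most $k$ nodes and lies in a given candidate set $\mathcal F\subseteq\mathcal V$.

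## 4 Learning the Boundary Condition

This section states the main theorem and builds the algorithm. The proofs are in the Appendix.

**Theorem 1.** Given a transient chain, $\nu\ge0$, real rewards $r$, penalties $w\ge0$, $\mathcal F$, $k$ and $\varepsilon\in(0,1/2]$, a randomized algorithm always returns a feasible $S$ such that

$$\Phi(S)-W(S)\ge(1-\varepsilon)\Phi(O)-W(O)\qquad\text{for every feasible }O.$$

Its expected running time is $2^{(k/\varepsilon)^{O(k)}}\mathrm{poly}$.

### 4.1 From Temperatures to Hitting Patterns

Let $\pi=G^\top\nu$, and delete the nodes with $\pi_p=0$, which are never visited. The time reversal $P^\dagger(q,p)=\pi_pP(p,q)/\pi_q$ is again transient. Denote its hitting matrix by $H^\dagger$, and put $v_p=\Phi(\{p\})=r_p\pi_p/G(p,p)$.

**Lemma 1.** For every $S\subseteq\mathcal V$:

1) There is $x\in[0,1]^S$ with $\sum_{p\in S}v_px_p=\Phi(S)$ and $\sum_{p\in S}H^\dagger(q,p)x_p=1$ for all $q\in S$.
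2) If $x\ge0$ satisfies $\sum_{p\in S}H^\dagger(q,p)x_p\le1$ for all $q\in S$, then some $T\subseteq S$ has $\Phi(T)\ge\sum_{p\in S}v_px_p$.

So it suffices to imitate an optimal solution by nodes that are almost as valuable and hit one another with at most slightly larger probability. The next theorem does this for an arbitrary chain.

**Theorem 2.** Given a transient chain, lists $C_1,\dots,C_k\subseteq\mathcal V$, thresholds $\theta_{ab}$ and $\delta\in(0,1/2]$, there is a randomized algorithm with expected time $2^{(k/\delta)^{O(k)}}\mathrm{poly}$ and the following guarantee. If distinct nodes $o_a\in C_a$ satisfy $H(o_a,o_b)\le\theta_{ab}$ for all $a\ne b$, then it finds nodes $p_a\in C_a$, not necessarily distinct, with

$$H(p_a,p_b)\le\theta_{ab}+\delta\qquad(a\ne b).$$

For the rest of this section, fix $\gamma=1/\lceil6k/\delta\rceil$. The letter $M$ denotes a bound of the form $2^{(k/\delta)^{O(k)}}$, which may change between occurrences. We use the standard estimate $(\log n)^{O(k)}\le Mn$.

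### 4.2 Pruning by the Maximum Principle

We first control walks that enter a partial solution. The basic tool turns a comparison on a few nodes into a comparison at every starting point.

**Lemma 2.** Let $t_1,\dots,t_\ell,p$ be nodes, possibly repeated, with $H(t_i,t_j)\le H(t_i,p)+\gamma$ for all $i\ne j$. For every node $q$, fewer than $1/\gamma$ indices $i$ satisfy $H(q,t_i)>H(q,p)+2\gamma$.

In a long homogeneous sequence of tuples, each coordinate has an upstream direction, and Lemma 2 lets us move it that way. Different coordinates may point in opposite directions. We therefore combine the two ends of the sequence into new tuples.

**Lemma 3.** Let $\mathcal A$ be a family of $I$-tuples with $|I|\le k$. Let $d$ be a metric on $\mathcal V$, possibly with infinite values, and let $D\ge0$. In expected time $M|\mathcal A|\,\mathrm{poly}$, one can compute a family $\mathrm{Prune}(\mathcal A,d,D)$ of at most $M\log n$ $I$-tuples with these properties.

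1) The $a$-th coordinate of every output tuple is the $a$-th coordinate of some member of $\mathcal A$.
2) For every $A\in\mathcal A$ and every $Q$ with $|Q|\le k$, some output tuple $B$ satisfies $B\preceq_{3\gamma,Q}A$ and
$$d(q,A_a)>3D\ \Longrightarrow\ d(q,B_a)>D\qquad(q\in Q,\ a\in I).$$

### 4.3 Locality Along an Elimination Order

Next we control walks that leave a partial solution. Define

$$m_q=\sum_pG(p,q),\qquad\chi(q)=\sum_pH(p,q)=\frac{m_q}{G(q,q)}\in[1,n].$$

The strong Markov property gives $H(x,q)\ge H(x,p)H(p,q)$. Summing over $x$ yields

$$H(p,q)\le\chi(q)/\chi(p).\tag{3}$$

Thus walks rarely reach nodes of much smaller $\chi$, and we can work at one scale at a time. Put $\rho=(2/\gamma)^k$ and $\eta=\gamma/\rho$. For a given $\beta>0$, define the *window*

$$U=\{p:\beta\le\chi(p)\le\rho\beta\}.$$

Let $G_R$ be the Green matrix of the chain killed on entering $R$, with zero rows and columns on $R$. Put $K_R(p,q)=\beta G_R(p,q)/m_q$. Splitting a walk at $\tau_R$ gives

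$$H(p,q)=\frac{\chi(q)}{\beta}K_R(p,q)+\sum_{y\in R}\omega_p^R(y)H(y,q).\tag{4}$$

For $0\le j\le n$, let $R_j=\{j+1,\dots,n\}$. The graph $\Gamma_j$ joins distinct $p,q\in U$ when

$$\max\{K_{R_j}(p,q),K_{R_j}(q,p)\}\ge\eta.$$

The graph $\Gamma_{n+1}$ joins all pairs in $U$. Nodes outside $U$ are isolated in all these graphs. Then $\Gamma_0$ has no edges and $\Gamma_j\subseteq\Gamma_{j+1}$. Let $\mathrm{dist}_j$ be the distance in $\Gamma_j$.

**Lemma 4.** Let $0\le j\le n$, $x\in U$, and let $\Delta\ge0$ be an integer. The ball of radius $\Delta$ around $x$ in $\Gamma_{j+1}$ can be partitioned efficiently into $O\big((3/\eta)^{\Delta+1}\gamma^{-3}\log n\big)$ *cells* with the following property. If $p,p'$ lie in one cell and $q\in U$ satisfies $\mathrm{dist}_j(p',q)>1$, then

$$H(p',q)\le H(p,q)+2\gamma.$$

### 4.4 Optimization

Put $D_t=9^{k-t}$, $\Delta_0=0$ and $\Delta_{t+1}=2(\Delta_t+D_t)$. For $t\le k$ we have $\Delta_t\le2\cdot18^k$. Algorithm 1 joins partial solutions when they first come close in the graphs $\Gamma_j$.

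**Algorithm 1** Representative tuples for one window

**Input:** an index set $J$ with $1\le|J|\le k$, and lists $C_a\subseteq U$ for $a\in J$.

1. Set $\mathcal T_0(\{a\})=C_a$, and $\mathcal T_0(I)=\emptyset$ for $|I|>1$.
2. For $t=0,\dots,|J|-2$, initialize $\mathcal T_{t+1}=\mathcal T_t$. Then do the following for every $j\in\{0,\dots,n\}$, every $x\in U$, and all disjoint nonempty $I_1,I_2\subseteq J$.
   - Partition the ball of radius $\Delta_t+D_t$ around $x$ in $\Gamma_{j+1}$ into cells by Lemma 4.
   - For $i=1,2$, take the tuples of $\mathcal T_t(I_i)$ lying in this ball, and classify them by the cell of each coordinate. Apply $\mathrm{Prune}(\cdot,\mathrm{dist}_j,D_t/3^i)$ to each class, and let $\mathcal P_i$ be the union of the outputs.
   - Add $\mathcal P_1\times\mathcal P_2$ to $\mathcal T_{t+1}(I_1\cup I_2)$.
3. Return $\mathrm{Prune}(\mathcal T_{|J|-1}(J),\mathrm{dist}_0,0)$.

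**Lemma 5.** Algorithm 1 takes expected time $M\,\mathrm{poly}$ and returns at most $M\log n$ tuples from $\prod_{a\in J}C_a$. For every tuple $o\in\prod_{a\in J}C_a$ of distinct nodes and every $Q$ with $|Q|+|J|\le k$, some output tuple $B$ satisfies $B\preceq_{6k\gamma,Q}o$.

Theorem 2 follows by processing windows in decreasing order of $\chi$.

## 5 Applications and Limits

### 5.1 Visual Diffusion and Assortment Optimization

For the diffusion (1) we have $L(\emptyset)\ge0$. Theorem 1 therefore returns a feasible $S$ with

$$L(S)-W(S)\ge(1-\varepsilon)L(O)-W(O)$$

for every feasible $O$. This holds for any feature similarities, guidance map $u\ge0$ and source temperatures. With $W=0$ it is a $(1-\varepsilon)$-approximation.

In the Markov chain choice model, $\nu$ is the arrival distribution, $P$ describes substitution between products, $\mathbf g$ is the no-purchase option, and $r_p$ is a price. The expected revenue of an assortment $S$ is exactly (2). Under the usual transience assumption, Theorem 1 gives a $(1-\varepsilon)$-optimal assortment of at most $k$ products, with no restriction on the spread of prices.

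### 5.2 A Compact Candidate Set

LTD restricts its search to a heuristically chosen subset of nodes. In the classical setting, a small subset can be chosen with a guarantee.

**Theorem 3.** In (1), suppose that $\kappa$ is symmetric, $z_p=z$, $\lambda=0$ and $s_p=1$. For $\varepsilon\in(0,1/2]$, one can compute deterministically, in time polynomial in the input length and $1/\varepsilon$, a set $\mathcal F'\subseteq\mathcal F$ of size $O(k/\varepsilon^5)$ that contains a $(1-\varepsilon)$-optimal feasible set for $L$. Consequently, such a feasible set can be found in time $\varepsilon^{-O(k)}\mathrm{poly}$.

### 5.3 Lower Bounds

The APX-hardness in [9] shows that (2) has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$. The dependence on $\varepsilon$ is also unavoidable.

**Theorem 4.** In the setting of Theorem 3, let $h$ be any computable function. No deterministic $(1-\varepsilon)$-approximation algorithm runs in time $h(k)\varepsilon^{-O(1)}\mathrm{poly}$ unless $\mathrm{FPT}=\mathrm W[1]$. None runs in time $h(k)\varepsilon^{-o(k)}\mathrm{poly}$ unless the Exponential Time Hypothesis (ETH) fails.

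## 6 Conclusions and Future Work

For a given finite dissipative diffusion, the boundary of $k$ sources can be learned to any fixed relative accuracy without an exponent of $n$ that grows with $k$. This holds even where submodularity fails, and it separates diffusion objectives from general coverage functions under Gap-ETH.

Three questions remain. First, the general algorithm is a complexity result and is not practical; a single-exponential dependence on $k$ would be valuable. Second, Theorem 3 may extend to unequal temperatures. Third, our analysis takes the governing equation as given and omits the discriminative regularizer.

## Appendix: Proofs

### A. Proof of Lemma 1

We have $H^\dagger(q,p)=\pi_pG(p,q)/(\pi_qG(p,p))$. Substitute $y_p=x_p\pi_p/G(p,p)$. Then

$$\sum_pv_px_p=\sum_pr_py_p,\qquad\sum_pH^\dagger(q,p)x_p=\frac1{\pi_q}\sum_py_pG(p,q).$$

For 1), let $y_p$ be the $\nu$-mass of walks that first enter $S$ at $p$. No visit to $q\in S$ precedes $\tau_S$, so $\sum_py_pG(p,q)=\pi_q$. The term $p=q$ shows that $x_q\le1$.

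For 2), let $\varphi$ be the value function of optimal stopping when stopping is allowed only in $S$. It satisfies $\varphi=\max\{r,P\varphi\}$ on $S$ and $\varphi=P\varphi$ elsewhere. Put $T=\{p\in S:\varphi(p)=r_p\}$. Since $\varphi$ is harmonic off $T$, we have $\nu^\top\varphi=\Phi(T)$. The vector $\mu=(I-P)\varphi$ is nonnegative and supported on $S$. Hence

$$\sum_pr_py_p\le y^\top\varphi=y^\top G\mu\le\pi^\top\mu=\nu^\top\varphi=\Phi(T).\qquad\blacksquare$$

### B. Proof of Lemma 2

Suppose there are at least $1/\gamma$ such indices, and discard the others. Let $T$ be the set of remaining nodes, and let $\psi(x)$ be the average of $H(x,t_i)$ over the remaining indices. At $t_i$, the $i$-th term contributes at most $\gamma$ to this average. Thus $\psi(t)\le H(t,p)+2\gamma$ for all $t\in T$. The strong Markov property gives

$$\psi(q)=\sum_{t\in T}\omega_q^T(t)\psi(t)\le\sum_{t\in T}\omega_q^T(t)H(t,p)+2\gamma\le H(q,p)+2\gamma.$$

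This contradicts the choice of the indices. $\blacksquare$

### C. Proof of Lemma 3

Write $\bar H=\lfloor H/\gamma\rfloor$ and $\ell=3k^2/\gamma$. Call a sequence $A^{-\ell},\dots,A^0,\dots,A^\ell$ of distinct tuples *homogeneous* if:

- for all $a,b$, the value $\bar H(A^i_a,A^i_b)$ is independent of $i$;
- for each $a$, the values $\bar H(A^i_a,A^j_a)$ and $\bar H(A^j_a,A^i_a)$, and the truth value of $d(A^i_a,A^j_a)\le2D$, are the same for all $i<j$.

The first condition involves at most $(1+1/\gamma)^{k^2}$ classes of tuples. Once the tuples are ordered, the second involves at most $c=2^k(1+1/\gamma)^{2k}$ colors of pairs. By the pigeonhole principle and Ramsey's theorem, any

$$N=(1+1/\gamma)^{k^2}c^{c(2\ell+1)}\le M$$

tuples contain a homogeneous sequence.

**Replacing the middle tuple.** Fix a homogeneous sequence and a set $Q$ with $|Q|\le k$. Call $a$ *forward* if $\bar H(A^i_a,A^j_a)\ge\bar H(A^j_a,A^i_a)$ for $i<j$, and *backward* otherwise.

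Fix a reference index $l$. If $a$ is forward, the hypothesis of Lemma 2 holds for $p=A^l_a$ and the earlier nodes $A^i_a$, $i<l$. If $a$ is backward, it holds for $p=A^l_a$ and the later nodes.

Draw $i,j$ independently and uniformly from $\{1,\dots,\ell\}$. Set $B_a=A^{-i}_a$ for forward $a$, and $B_a=A^j_a$ for backward $a$. We check property 2) with $A=A^0$.

- For $q\in Q$ and $a\in I$, use Lemma 2 with $l=0$. The bound $H(q,B_a)\le H(q,A^0_a)+2\gamma$ fails with probability less than $1/(\gamma\ell)$.
- If $a,b$ have the same direction, $B_a$ and $B_b$ come from one tuple. Hence $H(B_a,B_b)\le H(A^0_a,A^0_b)+\gamma$.
- If $a,b$ have opposite directions, condition on the index $l$ with $B_a=A^l_a$ chosen above. All possible indices for $B_b$ lie on the side of $l$ required by Lemma 2. Apply it with $q=A^l_a$ and $p=A^l_b$. Except with probability less than $1/(\gamma\ell)$,
$$H(B_a,B_b)\le H(A^l_a,A^l_b)+2\gamma\le H(A^0_a,A^0_b)+3\gamma.$$
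- Suppose $d(q,A^0_a)>3D$. If the $a$-th coordinates are pairwise within $2D$, then $d(q,B_a)>D$. Otherwise they are pairwise more than $2D$ apart, and at most one is within $D$ of $q$. The failure probability is then at most $1/\ell$.

The total failure probability is less than $3k^2/(\gamma\ell)=1$. So some $B$, assembled from two non-middle members of the sequence, satisfies property 2).

**The algorithm.** Say that a set $Z$ of tuples *covers* $A$ if $A\in Z$, or if $A$ is the middle of a homogeneous sequence whose other members lie in $Z$. This can be tested in time $M\,\mathrm{poly}$ when $|Z|<2N$.

Among any $2N$ tuples, fewer than $N$ are not covered by the others. Indeed, $N$ such tuples would contain a homogeneous sequence, and its middle would be covered. By symmetry, a uniformly random $(2N-1)$-subset of a family of at least $2N$ tuples covers at least half of the family in expectation. It therefore covers at least a quarter with probability at least $1/3$.

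While at least $2N$ tuples remain, draw subsets $Z$ of the remaining tuples until one covers a quarter of them. Output every tuple obtained by taking some coordinates from one member of $Z$ and the rest from another, including the members themselves. Then delete the covered tuples. At the end, output the tuples that remain.

Each round outputs at most $2^k(2N)^2$ tuples. There are $O(k\log n)$ rounds, since $|\mathcal A|\le n^k$. Both properties hold for every outcome of the random choices. $\blacksquare$

### D. Proof of Lemma 4

First we show that it suffices to find cells in which

$$\|\omega_p^{R_j}-\omega_{p'}^{R_j}\|_1\le\gamma.\tag{5}$$

If $q\in U$ and $\mathrm{dist}_j(p',q)>1$, then $K_{R_j}(p',q)<\eta$. The first term of (4) for $(p',q)$ is therefore at most $\rho\eta=\gamma$. By (5), the second term is at most $H(p,q)+\gamma$, as required.

For $j=n$, all exit laws are concentrated at $\mathbf g$, so one cell suffices. One cell also suffices if $x$ is isolated in $\Gamma_{j+1}$. In the remaining case, put $R=R_{j+1}$ and $K=K_R$. The ball is disjoint from $R$. For $q\notin R$,

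$$K(p,q)=\Pr\nolimits_p[\tau_q<\tau_R]\,K(q,q),\qquad\text{and }K(q,q)\le\beta/\chi(q)\le1\text{ if }q\in U.\tag{6}$$

**Step 1: balls have bounded capacity.** The matrix $P^*(q,p)=m_pP(p,q)/m_q$ is substochastic, because $m^\top P=m^\top-\mathbf1^\top$. It is similar to $P^\top$, so it is transient. Its killed Green matrix satisfies $K(p,q)=\beta G_R^*(q,p)/m_p$. Thus $K^\top$ plays the same role for $P^*$ as $K$ does for $P$.

For $A\subseteq\mathcal V\setminus R$, define a vector supported on $A$ by

$$e_A(q)=\frac{m_q}{\beta}\Pr\nolimits_q[\text{no return to }A\text{ before reaching }R\cup\{\mathbf g\}].$$

Define $e_A^*$ in the same way for $P^*$. Decomposing by the last visit to $A$ gives $(Ke_A)(p)=\Pr_p[\tau_A<\tau_R]$. Hence $Ke_A$, and likewise $K^\top e^*_A$, equals $1$ on $A$ and lies in $[0,1]$ everywhere. We may therefore define

$$\mathrm{cap}(A)=\|e_A\|_1=(e_A^*)^\top Ke_A=\|e_A^*\|_1.$$

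Capacity is subadditive, since $e_{A\cup A'}\le e_A+e_{A'}$.

For $A\subseteq U\setminus R$, let $A^-$ consist of the nodes $q\in U$ with $K(q,p)\ge\eta$ for some $p\in A$. By (6), $Ke_A\ge\eta$ on $A^-$. Therefore

$$\eta\,\mathrm{cap}(A^-)\le(e^*_{A^-})^\top Ke_A\le\mathrm{cap}(A).$$

The same argument for $P^*$ handles the nodes with $K(p,q)\ge\eta$. So passing to the closed neighborhood in $\Gamma_{j+1}$ multiplies capacity by at most $1+2/\eta\le3/\eta$.

Since $x$ has a neighbor, (6) and its analogue for $P^*$ give $K(x,x)\ge\eta$. Thus $\mathrm{cap}(\{x\})=1/K(x,x)\le1/\eta$. The ball $\mathcal B$ of radius $\Delta$ satisfies

$$\mathrm{cap}(\mathcal B)\le(3/\eta)^{\Delta+1}.\tag{7}$$

**Step 2: a walk visits few different exit laws.** Greedily choose a maximal $T\subseteq\mathcal B$ whose laws $\omega_t^R$ are pairwise more than $\gamma/4$ apart in $\ell_1$. Start a walk at any $p\in\mathcal B$, and let $\zeta$ be its hitting time of $R\cup\{\mathbf g\}$. The process $Y_t=\omega^R_{X_{t\wedge\zeta}}$ is a martingale of probability vectors, where $\omega^R_{\mathbf g}$ is the point mass at $\mathbf g$.

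Let $\sigma_i$ be the time at which the $i$-th distinct node of $T$ is visited, capped at $\zeta$. Write $\mathrm{Ent}$ for Shannon entropy. Optional stopping and Pinsker's inequality give

$$\mathbb E\big[\mathrm{Ent}(Y_{\sigma_i})-\mathrm{Ent}(Y_{\sigma_{i+1}})\big]=\mathbb E\,\mathrm{KL}(Y_{\sigma_{i+1}}\|Y_{\sigma_i})\ge\frac{\gamma^2}{32}\Pr[\sigma_{i+1}<\zeta].$$

The left sides sum to at most $\ln(n+1)$. So the expected number of distinct nodes of $T$ visited before $\zeta$ is at most $\Lambda=1+32\gamma^{-2}\ln(n+1)$.

By (6), $K\mathbf1_T\le\Lambda$ on $\mathcal B$. Consequently,

$$|T|=(e^*_{\mathcal B})^\top K\mathbf1_T\le\Lambda\,\mathrm{cap}(\mathcal B).\tag{8}$$

Assigning each node of $\mathcal B$ to a nearest member of $T$ gives $|T|$ parts. In each part, the laws $\omega^R$ have diameter at most $\gamma/2$.

**Step 3: one more absorbing node.** Let $y=j+1$, so that $R_j=R\cup\{y\}$. Put $\alpha_p=\omega_p^{R_j}(y)$. The strong Markov property gives

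$$\omega_p^{R_j}=\omega_p^R+\alpha_p(\mathbf1_{\{y\}}-\omega_y^R).$$

Subdivide each part according to $\lfloor4\alpha_p/\gamma\rfloor$. The resulting cells satisfy (5), and (7) and (8) bound their number. $\blacksquare$

### E. Proof of Lemma 5

By Lemma 3, pruning keeps each coordinate in its list and in its cell. Every ball used has at most $M\log n$ cells, so $|\mathcal P_i|\le M(\log n)^{k+1}$. This bound does not depend on the size of the previous table. Every table therefore has at most $Mn^2(\log n)^{2k+2}$ entries, which proves the time bound. The final pruning gives the output size.

Fix $o$ and $Q$. We show by induction on $t\le|J|-1$ that there are a $J$-tuple $A\preceq_{6t\gamma,Q}o$ with nodes in $U$, a partition of $J$ into $|J|-t$ blocks, and a level $j\le n$, such that:

(a) the restriction of $A$ to each block $I$ belongs to $\mathcal T_t(I)$;

(b) nodes of different blocks are at $\mathrm{dist}_j$-distance greater than $D_t$;

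(c) the nodes of each block have $\mathrm{dist}_{j+1}$-diameter at most $\Delta_t$.

For $t=0$, take $A=o$, singleton blocks and $j=0$.

Suppose at least two blocks remain. Increase $j$ to the last level at which (b) holds. This preserves (c), and the level is at most $n$ because $\Gamma_{n+1}$ is complete on $U$. Some two blocks $I_1,I_2$ now contain nodes $x,x'$ with $\mathrm{dist}_{j+1}(x,x')\le D_t$. By (c), both blocks lie in the ball of radius $\Delta_t+D_t$ around $x$ in $\Gamma_{j+1}$. Algorithm 1 considers this choice of $j,x,I_1,I_2$.

Apply Lemma 3 to the class of $A|_{I_1}$, with $D=D_t/3$ and test set $Q\cup\{A_b:b\in J\setminus I_1\}$. Replace $A|_{I_1}$ by the resulting member of $\mathcal P_1$. This has three effects.

- The new nodes are at $\mathrm{dist}_j$-distance greater than $D_t/3\ge1$ from all other blocks.
- Hitting probabilities within $I_1$, and from the test set into $I_1$, rise by at most $3\gamma$.
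- Each new node shares a cell with the node it replaces. By Lemma 4, hitting probabilities from $I_1$ to other blocks rise by at most $2\gamma$.

Thus the new $J$-tuple is $\preceq_{3\gamma,Q}$ the old one.

Now replace $A|_{I_2}$ in the same way, using the updated tuple and $D=D_t/9$. This is valid because all other blocks are at distance greater than $D_t/3=3D$ from $I_2$. Afterwards they are at distance greater than $D_t/9=D_{t+1}\ge1$. The error grows by another $3\gamma$.

Merge $I_1$ and $I_2$. The merged tuple lies in $\mathcal P_1\times\mathcal P_2$, and hence in $\mathcal T_{t+1}(I_1\cup I_2)$. It also lies in the ball, so its diameter is at most $\Delta_{t+1}$. This completes the induction.

At $t=|J|-1$ there is one block. The final pruning adds $3\gamma$, for a total error of at most $6k\gamma$. $\blacksquare$

### F. Proof of Theorem 2

Enumerate the values $\xi_a=\lfloor\log_2\chi(o_a)\rfloor$, for which there are at most $(1+\log_2n)^k$ possibilities. Restrict $C_a$ to nodes with that value.

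Sort the indices by decreasing $\xi_a$. Start a new group whenever two consecutive values of $2^{\xi_a}$ have ratio at least $2/\gamma$. The lists of each group then lie in one window. By (3),

$$H(p,q)\le\gamma\quad\text{whenever }p\text{ is listed in an earlier group than }q.\tag{9}$$

Process the groups in order. Suppose that nodes $p_b$ have been selected for all earlier groups. For each $a$ in the current group $J$, keep only those $x\in C_a$ with $H(x,p_b)\le\theta_{ab}+\delta$ for all earlier $b$. Run Algorithm 1 and branch on its outputs. At each leaf, test the required inequalities. There are at most $(M\log n)^k$ leaves per enumeration, so the expected time is $M\,\mathrm{poly}$.

Consider the correct values $\xi_a$. At each group $J$, let $Q$ consist of the nodes $o_b$ in later groups, and follow an output $B\preceq_{6k\gamma,Q}o|_J$. Since $6k\gamma\le\delta$, every later $o_a$ survives the list restrictions caused by $B$. Lemma 5 thus supplies such an output at every step.

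At the resulting leaf, the inequalities within a group follow from $\preceq$. Those from later to earlier groups follow from the list restrictions. Those from earlier to later groups follow from (9), since $\theta_{ab}\ge H(o_a,o_b)\ge0$. $\blacksquare$

### G. Proof of Theorem 1

Removing all sources with $r_p\le0$ cannot lower the reward of any walk or raise the penalty. We therefore discard these candidates.

Let $O=\{o_1,\dots,o_{k'}\}$ maximize $(1-\varepsilon)\Phi-W$ over feasible sets. It suffices to prove the guarantee for this $O$. If the maximum is zero, the empty set works. Otherwise put $v^*=\max_av_{o_a}>0$. Comparing $O$ with each of its singletons gives $v^*\le\Phi(O)$. Lemma 1 gives $W(O)\le\Phi(O)\le kv^*$.

Set $\delta=\varepsilon/(4k)$. Enumerate $k'$, $v^*$, and the following rounded quantities:

- each $v_{o_a}$, rounded down to a multiple of $\delta v^*$;
- each $w_{o_a}$, rounded up to a multiple of $\delta v^*$;
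- each $H^\dagger(o_a,o_b)$, rounded up to a multiple $\theta_{ab}$ of $\delta$.

There are $n(k/\varepsilon)^{O(k^2)}$ possibilities. Let $C_a$ contain the candidates whose value is at least the $a$-th rounded value and whose penalty is at most the $a$-th rounded penalty. Apply Theorem 2 to $P^\dagger$. Among the empty set and all subsets of all tuples found, return one maximizing $\Phi-W$.

For the correct enumeration, the tuple $(p_a)$ satisfies

$$H^\dagger(p_a,p_b)\le H^\dagger(o_a,o_b)+2\delta\quad\text{for all }a,b.$$

Take $x$ from Lemma 1 for $O$. Place mass $x_{o_a}/(1+2k\delta)$ on $p_a$, adding masses when nodes coincide. Since $x\le1$, this vector satisfies the constraints in part 2) of Lemma 1. Hence some $T\subseteq\{p_1,\dots,p_{k'}\}$ has

$$\Phi(T)\ge\frac{\Phi(O)-k\delta v^*}{1+2k\delta}\ge(1-3k\delta)\Phi(O),\qquad W(T)\le W(O)+k\delta\,\Phi(O).$$

Subtracting proves the guarantee. $\blacksquare$

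### H. Proof of Theorem 3

Let $\Sigma$ be the inverse of $zI$ plus the weighted graph Laplacian. It is symmetric and positive definite, and its columns are positive multiples of those of $G$. Here $f_S(p)=\Pr_p[\tau_S<\infty]$.

The vector $e_S=\Sigma^{-1}f_S$ is nonnegative and supported on $S$. Put $C(S)=zL(S)$. Then $C(S)=\mathbf1^\top e_S=e_S^\top\Sigma e_S$, and

$$C(S)=\max_{\mathrm{supp}\,y\subseteq S}\big(2\cdot\mathbf1^\top y-y^\top\Sigma y\big).\tag{10}$$

Write $c_p=C(\{p\})=1/\Sigma(p,p)$. Testing (10) with $e_T$ plus a multiple of $\mathbf1_{\{p\}}$ gives

$$C(T\cup\{p\})\ge C(T)+(1-f_T(p))^2c_p.\tag{11}$$

The function $C$ is a weighted coverage function on sample paths, so greedy selection achieves $1-1/e$ of its optimum [5]. Doubling the greedy value gives a number $\Omega$ with $\mathrm{OPT}\le\Omega\le2\,\mathrm{OPT}$.

Discard candidates with $c_p<\varepsilon\Omega/k$. By subadditivity, this loses at most $\varepsilon\Omega$. Divide the others into classes

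$$\Omega(1+\varepsilon)^{-i-1}<c_p\le\Omega(1+\varepsilon)^{-i}.$$

Every nonempty class has $i\ge0$ and $(1+\varepsilon)^i\le k/\varepsilon$.

In each class, start with $T=\emptyset$. While $C(T)<\Omega/\varepsilon$ and some node $p$ of the class has $f_T(p)<1-\varepsilon$, add that node. By (11), the final set has at most $1+(1+\varepsilon)^{i+1}\varepsilon^{-3}$ nodes. The union $\mathcal F'$ of these sets has size $O(k/\varepsilon^5)$.

For each undiscarded candidate $p$, define a probability vector $\mu_p$ on the set $T$ of its class.

- If $C(T)\ge\Omega/\varepsilon$, take $\mu_p=e_T/C(T)$. Then $\Sigma\mu_p\le\varepsilon/\Omega$ everywhere.
- Otherwise $f_T(p)\ge1-\varepsilon$. Take $\mu_p$ to be $\omega_p^T$ conditioned on hitting $T$. The strong Markov property gives $\Sigma\mu_p\le\Sigma(p,\cdot)/(1-\varepsilon)$.

In both cases $\Sigma\mu_p\le\Sigma(p,\cdot)/(1-\varepsilon)+\varepsilon/\Omega$.

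Let $O$ be optimal among the undiscarded candidates. Replace each $p\in O$ independently by $p'\sim\mu_p$. For $p\ne q$, applying the last bound twice gives

$$\mathbb E\,\Sigma(p',q')\le(1-\varepsilon)^{-2}\Sigma(p,q)+3\varepsilon/\Omega.$$

This also holds for $p=q$, because $p'$ and $p$ are in the same class. The vector $y=\sum_{p\in O}e_O(p)\mathbf1_{\{p'\}}$ has total mass $C(O)\le\Omega$, and

$$\mathbb E\,y^\top\Sigma y\le\big((1-\varepsilon)^{-2}+3\varepsilon\big)C(O).$$

Choose an outcome meeting this bound, and optimize over multiples of $y$ in (10). The support $S\subseteq\mathcal F'$ of $y$ then satisfies $C(S)\ge(1-O(\varepsilon))\mathrm{OPT}$. Rescaling $\varepsilon$ by a constant gives the stated ratio. Finally, $\mathcal F'$ has only $\varepsilon^{-O(k)}$ subsets of size at most $k$. $\blacksquare$

### I. Proof of Theorem 4

Deciding whether a graph on $n_0\ge2$ vertices has an independent set of size $k$ is $\mathrm W[1]$-hard. Under ETH, it has no $h(k)n_0^{o(k)}$-time algorithm [20].

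Attach pendant leaves so that every original vertex has degree $n_0$. For $|S|\le k$, the number $\mathrm{cut}(S)$ of edges leaving $S$ is at most $kn_0$. Equality holds exactly when $S$ consists of $k$ independent original vertices.

Let all nodes be candidates, set $z=1$, and give every edge conductance $t=1/(2n_0k^2)$. The Dirichlet principle gives

$$L(S)=\min_{f|_S=1}\Big(\sum_pf(p)^2+t\sum_{\{p,q\}\text{ an edge}}(f(p)-f(q))^2\Big).$$

Taking $f=\mathbf1_S$ shows that $L(S)\le|S|+t\,\mathrm{cut}(S)\le2k$.

For a lower bound, drop the edges with both ends outside $S$. An outside node with $a\le k$ neighbors in $S$ contributes at least $ta/(1+ta)\ge ta(1-tk)$. Hence $L(S)\ge|S|+t(1-tk)\,\mathrm{cut}(S)$.

The optimum is therefore at least $k+t(kn_0-1/2)$ if an independent $k$-set exists, and at most $k+t(kn_0-1)$ otherwise. A $(1-\varepsilon)$-approximation with $\varepsilon=t/(5k)=1/(10n_0k^3)$ distinguishes the two cases. Both assertions follow. $\blacksquare$
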